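\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\Cut}{\mathrm{Cut}}

\begin{document}

\title{A Prox-Level Algorithm with Optimal Separate Oracle Complexities for Convex Problems with Non-Smooth Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Separate Oracle Complexities for Constrained Problems}
\institute{}
\maketitle

\begin{abstract}
The paper deals with minimization of a convex objective, which need not be Lipschitz-continuous, under convex Lipschitz constraints. For an objective with a Lipschitz gradient, the Mirror Descent algorithm of Stonyakin and Titov makes $O(\varepsilon^{-2})$ calls both to the objective and to the constraint, and its error grows with the norm of the gradient at the solution. We construct an algorithm that calls each functional only as often as is needed to minimize that functional alone, up to an absolute constant. In particular, $O(\varepsilon_0^{-1/2})$ calls to a smooth objective and $O(\varepsilon_i^{-2})$ calls to the $i$-th constraint give any prescribed accuracies $\varepsilon_0,\ldots,\varepsilon_m$. The estimates contain no Lagrange multipliers and no logarithms, do not require the Slater condition, and match the lower bounds simultaneously. We also give a restart scheme for the case where some of the functionals are strongly convex.
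\end{abstract}

\section{Introduction}

In large-scale convex programming the objective and the constraints are often of different nature. A typical objective is a convex quadratic function or, as in Truss Topology Design, a maximum of such functions. It has no useful Lipschitz constant, but its curvature is bounded. A typical constraint is Lipschitz-continuous and non-smooth. The costs of evaluating these functionals may differ greatly, so it is natural to count the calls to each of them separately.

Switching subgradient schemes for such problems go back to \cite{Polyak,NY}. Versions of Mirror Descent for objectives of non-standard growth were studied by Bayandina et al.\ \cite{BDGST} and by Stonyakin and Titov \cite{ST}. Let the objective $f$ have an $L$-Lipschitz gradient, let the constraint $g$ be $M$-Lipschitz, and let $\Theta_0^2$ bound the prox-function at a solution $x_*$. The main theorem of \cite{ST} gives, after at most $N$ calls to each functional, a point $x$ with
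\begin{equation}\label{old}
f(x)-f(x_*)=O\Big(\frac{\|\nabla f(x_*)\|_*\Theta_0}{\sqrt N}+\frac{L\Theta_0^2}{N}\Big),\qquad
g(x)\le O\Big(\frac{M\Theta_0}{\sqrt N}\Big).
\end{equation}

In this paper we allow $m$ constraints $g_i$ with Lipschitz constants $M_i$ and arbitrary, unrelated budgets: $N_0$ calls to $f$ and $N_i$ calls to $g_i$. We replace \eqref{old} by
\begin{equation}\label{new}
f(x)-f(x_*)\le L\Big(\frac{160\,\Theta_0}{N_0}\Big)^2,\qquad
g_i(x)\le\frac{14\,M_i\Theta_0}{\sqrt{N_i+1}}\quad(i=1,\ldots,m).
\end{equation}
The term with $\nabla f(x_*)$ disappears, the other term is accelerated, and each error depends only on its own budget. Up to its constant, each estimate is unimprovable even if all the other functionals vanish. The algorithm uses neither $L$ nor $M_i$. It applies without change to any convex objective and is optimal on every H\"older class.

Let us compare \eqref{new} with the results obtained after \cite{ST}. Switching schemes were developed further in \cite{GL,NesPrimal}. Zhang and Lan \cite{ZL} obtained accelerated rates when all functionals are smooth, and Zoll and Grimmer \cite{ZG} extended them to functionals of different smoothness. These bounds depend on the Lagrange multipliers, as do those of Lin and Zhang \cite{LZ} for piecewise smooth problems with quadratic growth. The level-set methods of Deng, Lan and Lin \cite{DLL} pay a factor that is either multiplier-dependent or of order $\log(1/\varepsilon)$. The papers \cite{DLL,LZ,ZL,ZG} count joint calls to all functionals, and with a general Lipschitz constraint such a count is of order at least $\varepsilon^{-2}$.

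The closest separate estimates known to us follow from Lan's gradient sliding \cite{LanSliding}; see \cite{WOZL} for a universal version. Suppose that $m=1$ and that a Lagrange multiplier exists and is bounded by a known number $\Lambda$. Sliding for the penalty $f+(1+\Lambda)\max\{g,0\}$ then reaches accuracy $\varepsilon$ with
\[
O\Big(\sqrt{L\Theta_0^2/\varepsilon}\Big)\quad\text{and}\quad
O\Big((1+\Lambda)^2M^2\Theta_0^2/\varepsilon^2+\sqrt{L\Theta_0^2/\varepsilon}\Big)
\]
calls to $f$ and $g$, respectively. On our class of problems $\Lambda$ is unbounded, and a multiplier may not exist. Estimate \eqref{new} removes the assumption on the multiplier, the factor $(1+\Lambda)^2$ and the additive term.

Several of our tools are known. Levels placed between a lower bound and the record value come from \cite{LNN}. Projection of a fixed prox-center with an aggregated half-space is taken from \cite{BN}, and its acceleration from \cite{LanLevel}. The treatment of non-smooth objectives by an inexact quadratic bound follows \cite{DGN,NesUniversal}. We add two devices. First, a constraint is evaluated only when the current point has moved far from the place of its previous evaluation, and the growth of the prox-function pays for this call. Second, we do not locate the optimal value by bisection, which would repeat the work logarithmically many times. Each stage reaches only a fixed relative accuracy, and averaging with the previous, less feasible point cancels this relative error. The price is that a step is more expensive than a Mirror Descent step (see Section~2), and the absolute constants are larger than in \cite{ST}.

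Three sections follow. Section 2 fixes the problem, the oracles and the proximal setup. Section 3 presents the algorithm, its rate of convergence and the matching lower bounds. Section 4 treats strongly convex functionals by restarts.

\section{Problem Statement and Proximal Setup}

Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $X\subset E$ be closed and convex. We study the problem
\begin{equation}\label{problem}
f(x)=\max_{1\le j\le r}f_j(x)\to\min_{x\in X},\qquad g_i(x)\le0\quad(i=1,\ldots,m).
\end{equation}
All $f_j$ and $g_i$ are convex, continuous and subdifferentiable on $X$. We fix selections $\nabla f_j$, $\nabla g_i$ of their subgradients and assume that
\begin{equation}\label{lip}
\|\nabla g_i(x)\|_*\le M_i\qquad\forall x\in X.
\end{equation}
Thus $g_i$ is $M_i$-Lipschitz on $X$. A \emph{call to $g_i$} at $y$ returns $g_i(y)$ and $\nabla g_i(y)$. A \emph{call to $f$} at $y$ returns $f(y)$ and the convex minorant
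\[
\ell_y(x)=\max_{1\le j\le r}\{f_j(y)+\langle\nabla f_j(y),x-y\rangle\}\le f(x).
\]
For $r=1$ this is the usual first-order oracle of an arbitrary convex objective. A request for a value alone also counts as a call.

Let the prox-function $d$ be continuously differentiable and $1$-strongly convex on $X$. Let $x^0$ be its minimizer on $X$, and $d(x^0)=0$. For $w\in X$ put
\begin{gather*}
V(w,x)=d(x)-d(w)-\langle\nabla d(w),x-w\rangle,\\
H(w)=\{x\in X:\langle\nabla d(w),x-w\rangle\ge0\}.
\end{gather*}
Strong convexity and the first-order optimality condition give
\begin{gather}
x\in H(w)\ \Longrightarrow\ d(x)-d(w)\ge V(w,x)\ge\tfrac12\|x-w\|^2,\label{growth}\\
w\text{ minimizes $d$ on a convex set }S\subset X\ \Longrightarrow\ S\subset H(w).\label{opt}
\end{gather}
Given $\Theta_0>0$, define the compact convex sets
\[
B=\{x\in X:d(x)\le\Theta_0^2\},\qquad F=\{x\in B:g_i(x)\le0\ \ \forall i\}.
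\]
By \eqref{growth} and \eqref{opt},
\begin{equation}\label{radius}
\|x-x^0\|^2\le2\Theta_0^2\qquad\forall x\in B.
\end{equation}
Unless stated otherwise, $F\neq\emptyset$, $x_*$ is a minimizer of $f$ on $F$, and $f_*=f(x_*)$. Under the usual assumption that $B$ contains a solution of \eqref{problem}, $f_*$ is the optimal value of \eqref{problem}. No constraint qualification is imposed.

We call a pair of numbers $L,\xi\ge0$ \emph{admissible} if
\begin{equation}\label{adm}
f(x)\le\ell_y(x)+\frac L2\|x-y\|^2+\xi\qquad\forall x,y\in B.
\end{equation}
Such pairs appear only in the analysis.

As is customary for level methods, we assume that two auxiliary problems can be solved exactly. The first is to minimize $d$ on $B$ under at most $r+2m+1$ linear inequalities, or to detect that they are inconsistent on $B$. For $r=m=1$ there are four inequalities. The second is to minimize $\ell_{x^0}$ on a set $\{x\in B:V(z,x)\le\gamma\}$. Neither problem involves oracle calls.

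\section{A Prox-Level Algorithm with Separate Budgets and Its Rate of Convergence}

We first recall the result to be improved. For a subgradient $\nabla f(x)\neq0$ put $v_f(x,y)=\langle\nabla f(x),x-y\rangle/\|\nabla f(x)\|_*$, and put $v_f(x,y)=0$ if $\nabla f(x)=0$.

\begin{theorem}[{\cite[Theorem 2]{ST}}]\label{thST}
Let $m=1$ and $\varepsilon>0$. Within $\lceil2M_1^2\Theta_0^2/\varepsilon^2\rceil$ steps, the partially adaptive Mirror Descent of \cite{ST} generates a point $x$ with $g_1(x)\le\varepsilon$ and $v_f(x,x_*)<\varepsilon/M_1$.
\end{theorem}

For a smooth objective this gives \eqref{old}. Our proofs do not use Theorem \ref{thST}. The new algorithm is built from three procedures.

The first procedure is the only one that calls the constraints. Fix non-negative integers $n=(n_1,\ldots,n_m)$ and set
\begin{gather*}
I=\{i:n_i\ge1\},\qquad\delta_i=\Theta_0\sqrt{2/n_i}\quad(i\in I),\\
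G_i(w)=\{x\in X:g_i(w)+\langle\nabla g_i(w),x-w\rangle\le0\}.
\end{gather*}
To \emph{open a session with budgets $n$} means to set $z=x^0$ and, for each $i\in I$, to set $w_i=x^0$ and call $g_i$ at $x^0$. The session consists of successive runs $\Cut(C_0),\Cut(C_1),\ldots$ of Algorithm \ref{algCut} with closed convex sets $C_k$. It ends no later than the first failure. The points $z$ and $w_i$ are kept between the runs.

\begin{algorithm}[ht]
\caption{$\Cut(C)$: Projection with Delayed Calls to the Constraints}
\label{algCut}
\begin{algorithmic}[1]
\REPEAT
\STATE $S\leftarrow B\cap C\cap H(z)\cap\bigcap_{i\in I}\big(H(w_i)\cap G_i(w_i)\big)$
\STATE \textbf{if} $S=\emptyset$ \textbf{then return} ``failure''
\STATE $\tilde z\leftarrow\arg\min_{x\in S}d(x)$
\STATE $I'\leftarrow\{i\in I:\|\tilde z-w_i\|>\delta_i\}$
\STATE for each $i\in I'$ set $w_i\leftarrow\tilde z$ and call $g_i$ at $w_i$
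\UNTIL{$I'=\emptyset$}
\STATE $z\leftarrow\tilde z$; \textbf{return} $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemCut}
Let $z_k$ denote the point returned by $\Cut(C_k)$ in a session. Then:
\begin{enumerate}
\item[(a)] the session makes at most $n_i$ calls to $g_i$, and every run terminates;
\item[(b)] $z_k\in B\cap C_k$ and $\sum_kV(z_k,z_{k+1})\le\Theta_0^2$;
\item[(c)] $g_i(z_k)\le2M_i\delta_i$ for $i\in I$;
\item[(d)] if $\Cut(C_k)$ fails, then $F\cap C_0\cap\dots\cap C_k=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Constraints with $i\notin I$ are never called. Let $i\in I$. When $w_i$ is replaced by $\tilde z$, we have $\tilde z\in H(w_i)$ and $\|\tilde z-w_i\|>\delta_i$. By \eqref{growth}, $d(w_i)$ increases by more than $\Theta_0^2/n_i$. Since $0\le d\le\Theta_0^2$ on $B$, there are at most $n_i-1$ replacements, and hence at most $n_i$ calls. Every pass of the loop except the last makes a call, so each run is finite.

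(b) The inclusion holds by construction. The point $z$ does not change inside the loop, so $z_{k+1}\in H(z_k)$. It remains to sum \eqref{growth}.

(c) In the last pass no $w_i$ changes. Thus $z_k\in G_i(w_i)$ and $\|z_k-w_i\|\le\delta_i$, whence
\[
g_i(z_k)\le g_i(w_i)+M_i\delta_i\le\langle\nabla g_i(w_i),w_i-z_k\rangle+M_i\delta_i\le2M_i\delta_i.
\]

(d) Let $x\in F\cap C_0\cap\dots\cap C_k$. By convexity, $x\in G_i(w)$ for all $i$ and $w$. At the opening, $x$ belongs to $H(z)$ and to all $H(w_i)$, because $H(x^0)=X$. If this is true before a pass of one of the runs $0,\ldots,k$, then $x\in S$. By \eqref{opt}, $x\in H(\tilde z)$, so it remains true after the updates. Hence $S$ is never empty in these runs.
\qed
\end{proof}

We say that $x\in B$ is \emph{$n$-feasible} if
\[
g_i(x)\le\frac{6M_i\Theta_0}{\sqrt{n_i+1}}\qquad(i=1,\ldots,m).
\]
Such points form a convex set. Moreover,
\begin{equation}\label{feas}
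x\in B,\quad g_i(x)\le3M_i\delta_i\ \ \forall i\in I\quad\Longrightarrow\quad x\text{ is $n$-feasible}.
\end{equation}
Indeed, for $i\in I$ we have $n_i+1\le2n_i$. For $n_i=0$, \eqref{radius} gives $g_i(x)\le M_i\|x-x_*\|\le2\sqrt2M_i\Theta_0$.

The second procedure works with the fixed minorant $\ell=\ell_{x^0}$ and makes no further calls to $f$. Its purpose is to eliminate the size of $\nabla f$ from the estimates.

\begin{algorithm}[ht]
\caption{Starting Point of a Stage}
\label{algStart}
\begin{algorithmic}[1]
\REQUIRE budgets $n$, minorant $\ell=\ell_{x^0}$
\STATE $\gamma\leftarrow\Theta_0^2/\max\{1,n_1,\ldots,n_m\}$
\STATE open a session with budgets $n$; $z_0\leftarrow\Cut(X)$
\FOR{$k=0,1,\ldots$}
\STATE $q_k\leftarrow$ a minimizer of $\ell$ on $\{x\in B:V(z_k,x)\le\gamma\}$
\STATE $z_{k+1}\leftarrow\Cut(\{x:\ell(x)\le\ell(q_k)\})$
\STATE \textbf{if} this run fails or $V(z_k,z_{k+1})<\gamma$ \textbf{then return} $q=q_k$
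\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemStart}
Algorithm \ref{algStart} stops after at most $\Theta_0^2/\gamma+1$ iterations. Its output $q$ is $n$-feasible, and for every admissible pair $(L,\xi)$
\[
\ell(q)\le f_*,\qquad f(q)-\ell(q)\le L\Theta_0^2+\xi.
\]
\end{lemma}
\begin{proof}
The run $\Cut(X)$ succeeds by Lemma \ref{lemCut}(d). The bound on the iterations follows from Lemma \ref{lemCut}(b). For $i\in I$ we have $\|q_k-z_k\|\le\sqrt{2\gamma}\le\delta_i$, so $q_k$ is $n$-feasible by Lemma \ref{lemCut}(c) and \eqref{feas}. The bound on $f(q)-\ell(q)$ follows from \eqref{radius} and \eqref{adm}.

It remains to prove that $\ell(q)\le f_*$. The levels do not increase, because $\ell(q_{j+1})\le\ell(z_{j+1})\le\ell(q_j)$. If the algorithm stops at iteration $k$ by a failure, then Lemma \ref{lemCut}(d) gives $j\le k$ with
\[
f_*\ge\ell(x_*)>\ell(q_j)\ge\ell(q_k).
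\]
Otherwise $V(z_k,z_{k+1})<\gamma$. For small $t>0$ the point $(1-t)z_{k+1}+tx_*$ then lies in the set on which $q_k$ minimizes $\ell$. Therefore
\[
\ell(q_k)\le(1-t)\ell(z_{k+1})+t\ell(x_*)\le(1-t)\ell(q_k)+tf_*,
\]
and again $\ell(q_k)\le f_*$.
\qed
\end{proof}

The third procedure is an accelerated level method. Its level decreases together with the record value, so all its steps fit into one session.

\begin{algorithm}[ht]
\caption{Accelerated Descent with a Moving Level}
\label{algDescent}
\begin{algorithmic}[1]
\REQUIRE budgets $n$, integer $K\ge1$, point $u_0\in B$, number $b$
\STATE call $f$ at $u_0$; open a session with budgets $n$; $z_0\leftarrow\Cut(X)$
\FOR{$k=0,\ldots,K-1$}
\STATE $\alpha_k\leftarrow\frac{12}{k+12}$; \ $\lambda_k\leftarrow\frac16b+\frac56f(u_k)$
\STATE $y_k\leftarrow(1-\alpha_k)u_k+\alpha_kz_k$; call $f$ at $y_k$
\STATE $z_{k+1}\leftarrow\Cut(\{x:\ell_{y_k}(x)\le\lambda_k\})$
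\STATE \textbf{if} this run fails \textbf{then return} $(u,b')=(u_k,\lambda_k)$
\STATE $\tilde u_k\leftarrow(1-\alpha_k)u_k+\alpha_kz_{k+1}$; call $f$ at $\tilde u_k$
\STATE $u_{k+1}\leftarrow$ a point of $\{u_k,\tilde u_k\}$ with the least value of $f$
\ENDFOR
\STATE \textbf{return} $(u,b')=(u_K,b)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemDescent}
Algorithm \ref{algDescent} makes at most $3K$ calls to $f$. Let $(L,\xi)$ be admissible, let $u_0$ be $n$-feasible, and let $b\le f_*$ and $f(u_0)-b\le L\Theta_0^2+\xi$. Then $u$ is $n$-feasible, $b'\le f_*$, and
\begin{equation}\label{key}
\frac16b+\frac56f(u)\le b'+\frac56\eta(K),\qquad\text{where}\quad
\eta(K)=\frac{254L\Theta_0^2}{(K+1)^2}+(K+1)\xi.
\end{equation}
\end{lemma}
\begin{proof}
There are at most $2K+1\le3K$ calls to $f$. Each $u_k$ is a convex combination of $u_0$ and points $z_j$, so it is $n$-feasible by Lemma \ref{lemCut}(c) and \eqref{feas}.

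1) Suppose that a failure occurs at iteration $k$. The values $f(u_j)$, and hence the levels $\lambda_j$, do not increase. By Lemma \ref{lemCut}(d), for some $j\le k$
\[
f_*\ge\ell_{y_j}(x_*)>\lambda_j\ge\lambda_k=b'.
\]
The left-hand side of \eqref{key} equals $b'$, so \eqref{key} holds.

2) Suppose that there is no failure. Then $b'=b\le f_*$. Put $\varphi_k=f(u_k)-b$; these numbers may have either sign. We have $\tilde u_k-y_k=\alpha_k(z_{k+1}-z_k)$. By \eqref{adm} and the convexity of $\ell_{y_k}$,
\begin{align*}
f(u_{k+1})\le f(\tilde u_k)&\le(1-\alpha_k)\ell_{y_k}(u_k)+\alpha_k\ell_{y_k}(z_{k+1})+\frac{L\alpha_k^2}{2}\|z_{k+1}-z_k\|^2+\xi\\
&\le(1-\alpha_k)f(u_k)+\alpha_k\lambda_k+L\alpha_k^2V(z_k,z_{k+1})+\xi.
\end{align*}
Since $\lambda_k-b=\frac56\varphi_k$ and $1-\frac{\alpha_k}6=\frac{k+10}{k+12}$, this means that
\[
\varphi_{k+1}\le\frac{k+10}{k+12}\,\varphi_k+L\alpha_k^2V(z_k,z_{k+1})+\xi.
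\]
Let $A_k=(k+10)(k+11)$. As $A_{k+1}\alpha_k^2\le144$, we obtain
\[
A_{k+1}\varphi_{k+1}\le A_k\varphi_k+144LV(z_k,z_{k+1})+A_{k+1}\xi.
\]
Summation and Lemma \ref{lemCut}(b) give
\[
A_K\varphi_K\le110(L\Theta_0^2+\xi)+144L\Theta_0^2+KA_K\xi.
\]
Because $A_K\ge\max\{110,(K+1)^2\}$, it follows that $\varphi_K\le\eta(K)$. The left-hand side of \eqref{key} equals $b+\frac56\varphi_K$, which completes the proof.
\qed
\end{proof}

After a failure, the point $u$ may be far from optimal: we know only that $f(u)-b\le\frac65(f_*-b)$. But suppose that we already have a point whose value is at most slightly above $b$. By \eqref{key}, its average with $u$, with weights $\frac16$ and $\frac56$, is nearly optimal. The errors of the old point enter with the factor $\frac16$, so that point can be computed with half the budgets. This leads to Algorithm \ref{algMain}.

\begin{algorithm}[ht]
\caption{Prox-Level Algorithm with Separate Budgets}
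\label{algMain}
\begin{algorithmic}[1]
\REQUIRE $X$, $d(\cdot)$, $\Theta_0$, integers $N_0\ge1$ and $N_1,\ldots,N_m\ge0$
\STATE call $f$ at $x^0$; $\ell\leftarrow\ell_{x^0}$
\STATE $J\leftarrow$ the least non-negative integer with $6\cdot2^J>N_0$
\FOR{$s=J,J-1,\ldots,0$}
\STATE $K_s\leftarrow\lfloor N_0/(6\cdot2^s)\rfloor$; \ $n_i^s\leftarrow\lfloor N_i/2^{s+2}\rfloor$ for $i=1,\ldots,m$
\STATE $q\leftarrow$ output of Algorithm \ref{algStart} with budgets $n^s$
\IF{$s=J$}
\STATE $x_s\leftarrow q$; \ $b_s\leftarrow\ell(q)$
\ELSE
\STATE $b\leftarrow\max\{b_{s+1},\ell(q)\}$
\STATE $(u,b_s)\leftarrow$ output of Algorithm \ref{algDescent} with input $n^s,K_s,q,b$
\STATE $x_s\leftarrow\frac16x_{s+1}+\frac56u$
\ENDIF
\ENDFOR
\ENSURE the last pair $(x_s,b_s)$, denoted by $(\hat x,\hat b)$
\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thMain}
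Let \eqref{lip} hold and $F\ne\emptyset$. Algorithm \ref{algMain} makes at most $N_0$ calls to $f$ and at most $N_i$ calls to $g_i$, and it solves $O(N_0+\dots+N_m)$ auxiliary problems. It returns $\hat x\in B$ and $\hat b\le f_*$ such that
\begin{equation}\label{maing}
g_i(\hat x)\le\frac{14M_i\Theta_0}{\sqrt{N_i+1}}\qquad(i=1,\ldots,m)
\end{equation}
and, for every admissible pair $(L,\xi)$,
\begin{equation}\label{mainf}
f(\hat x)-f_*\le f(\hat x)-\hat b\le L\Big(\frac{160\,\Theta_0}{N_0}\Big)^2+N_0\xi.
\end{equation}
\end{theorem}
\begin{proof}
1) \emph{The number of calls.} A stage opens at most two sessions. By Lemma \ref{lemCut}(a), $g_i$ is called at most $2\sum_{s\ge0}N_i/2^{s+2}=N_i$ times. For $s<J$ we have $K_s\ge1$, and
\[
\sum_{s<J}3K_s\le\frac{N_0}2\sum_{s<J}2^{-s}<N_0.
\]
The left-hand side is an integer. Including the call at $x^0$, there are thus at most $N_0$ calls to $f$.

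Each pass of the loop in Algorithm \ref{algCut} either calls a constraint or ends the run. At stage $s$, the number of runs and of points $q_k$ is $O(1+K_s+\max_in_i^s)$. Since $J+1\le N_0$, the bound on the auxiliary problems follows.

2) \emph{The constraints.} The points $q$ and $u$ of stage $s$ are $n^s$-feasible; the proof of this part of Lemmas \ref{lemStart} and \ref{lemDescent} does not involve $b$, $L$ or $\xi$. Put $\beta_i=M_i\Theta_0/\sqrt{N_i+1}$. Since $n_i^s+1\ge(N_i+1)/2^{s+2}$, the value of $g_i$ at these points is at most $12\cdot2^{s/2}\beta_i$. We claim that $g_i(x_s)\le14\cdot2^{s/2}\beta_i$. This is true for $s=J$. If it is true for $s+1$, then by convexity
\[
g_i(x_s)\le\Big(\frac{14\sqrt2}{6}+10\Big)2^{s/2}\beta_i\le14\cdot2^{s/2}\beta_i.
\]
For $s=0$ we get \eqref{maing}.

3) \emph{The objective.} Each $b_s$ is one of the numbers $\ell(q)$ or a level at which Algorithm \ref{algDescent} failed. Hence $b_s\le f_*$, by Lemma \ref{lemStart} and step 1 of the proof of Lemma \ref{lemDescent}. Fix an admissible pair and put $\Gamma_s=f(x_s)-b_s$. As $K_J=0$, Lemma \ref{lemStart} gives $\Gamma_J\le\eta(K_J)$.

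At a stage $s<J$ we have $b\le f_*$ and $f(q)-b\le f(q)-\ell(q)\le L\Theta_0^2+\xi$, so Lemma \ref{lemDescent} applies. Also, $f(x_{s+1})\le b+\Gamma_{s+1}$. By convexity and \eqref{key},
\[
f(x_s)\le\frac16\Gamma_{s+1}+\frac16b+\frac56f(u)\le b_s+\frac16\Gamma_{s+1}+\frac56\eta(K_s),
\]
that is,
\begin{equation}\label{rec}
\Gamma_s\le\frac16\Gamma_{s+1}+\frac56\eta(K_s).
\end{equation}
Let $a=L\Theta_0^2/N_0^2$. From $N_0/(6\cdot2^s)\le K_s+1\le N_0$ we obtain
\[
\eta(K_s)\le9144\cdot4^sa+N_0\xi\qquad(0\le s\le J).
\]
Since $\frac46\cdot160^2+\frac56\cdot9144\le160^2$, downward induction in \eqref{rec} shows that $\Gamma_s\le160^2\cdot4^sa+N_0\xi$. For $s=0$ this is \eqref{mainf}.
\qed
\end{proof}

We now specialize the theorem to the objectives considered in \cite{ST}. Suppose that the $f_j$ are differentiable and, for some $L>0$,
\begin{equation}\label{smooth}
\|\nabla f_j(x)-\nabla f_j(y)\|_*\le L\|x-y\|\qquad\forall x,y\in X,\quad j=1,\ldots,r.
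\end{equation}
Taking the maximum over $j$ in the standard quadratic upper bounds for the $f_j$, we see that $(L,0)$ is admissible. This proves \eqref{new} and the following statement.

\begin{corollary}\label{corSmooth}
Let \eqref{smooth} hold and $\varepsilon_0,\ldots,\varepsilon_m>0$. With the budgets
\begin{equation}\label{budgets}
N_0=\Big\lceil160\,\Theta_0\sqrt{L/\varepsilon_0}\,\Big\rceil,\qquad
N_i=\Big\lfloor196M_i^2\Theta_0^2/\varepsilon_i^2\Big\rfloor,
\end{equation}
Algorithm \ref{algMain} returns a point with $f(\hat x)-f_*\le\varepsilon_0$ and $g_i(\hat x)\le\varepsilon_i$ for all $i$.
\end{corollary}

For an objective of arbitrary growth we use a modulus of curvature, in the spirit of \cite{NesCurv}:
\[
\sigma(\tau)=\max_j\ \sup\{f_j(x)-f_j(y)-\langle\nabla f_j(y),x-y\rangle:\ x,y\in B,\ \|x-y\|\le\tau\}.
\]

\begin{corollary}\label{corGeneral}
The output of Algorithm \ref{algMain} satisfies
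\[
f(\hat x)-f_*\le3N_0\,\sigma\big(320\,\Theta_0N_0^{-3/2}\big).
\]
In particular, let $\nu\in[0,1]$ and $\|\nabla f_j(x)-\nabla f_j(y)\|_*\le L_\nu\|x-y\|^\nu$ for all $j$ and all distinct $x,y\in B$. Then
\begin{equation}\label{holder}
f(\hat x)-f_*\le\frac{3L_\nu(320\,\Theta_0)^{1+\nu}}{N_0^{(1+3\nu)/2}}.
\end{equation}
\end{corollary}
\begin{proof}
Put $\tau=320\,\Theta_0N_0^{-3/2}$ and $\sigma=\sigma(\tau)$; we may assume that $\sigma<\infty$. For distinct $x,y\in B$ let $k=\lceil\|x-y\|/\tau\rceil$, $h=(x-y)/k$ and $y_t=y+th$. Adding the inequalities that define $\sigma$ for the pairs $(y_t,y_{t+1})$ and $(y_{t+1},y_t)$ gives $\langle\nabla f_j(y_{t+1})-\nabla f_j(y_t),h\rangle\le2\sigma$. Hence
\[
f_j(y_{t+1})-f_j(y_t)-\langle\nabla f_j(y),h\rangle\le(2t+1)\sigma\qquad(0\le t<k).
\]
Summing over $t$ and taking the maximum over $j$, we get
\[
f(x)-\ell_y(x)\le k^2\sigma\le2\sigma+2\sigma\|x-y\|^2/\tau^2.
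\]
So the pair $(4\sigma/\tau^2,2\sigma)$ is admissible, and for it the right-hand side of \eqref{mainf} equals $3N_0\sigma$. Finally, by convexity the expression in the definition of $\sigma$ is at most $\langle\nabla f_j(x)-\nabla f_j(y),x-y\rangle$. In the H\"older case this gives $\sigma\le L_\nu\tau^{1+\nu}$.
\qed
\end{proof}

The estimates \eqref{maing} and \eqref{holder} are optimal up to absolute constants. This follows from the classical resisting oracle with local smoothing \cite{NY,GN}. We include the argument for completeness.

\begin{proposition}
Let $E$ be Euclidean, $d(x)=\frac12\|x\|^2$, $X=\{x:\|x\|\le\sqrt2\Theta_0\}$ and $r=1$. Let $N\ge0$ and $\dim E\ge2(N+1)$. Consider a deterministic method with output $\hat x\in X$.
\begin{enumerate}
\item[(a)] If it makes at most $N$ calls to $f$, then for any $\nu\in[0,1]$ and $L_\nu>0$ there is a problem with zero constraints and with the H\"older condition of Corollary \ref{corGeneral} such that
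\[
f(\hat x)-f_*\ge\frac{L_\nu\Theta_0^{1+\nu}}{24(N+1)^{(1+3\nu)/2}}.
\]
\item[(b)] If it makes at most $N$ calls to $g_i$, then there is a feasible problem satisfying \eqref{lip}, with all other functionals zero, such that $g_i(\hat x)\ge M_i\Theta_0/(2\sqrt{N+1})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $T=N+1$, $R=\sqrt2\Theta_0$, $\beta=R/(2T^{3/2})$ and $\rho=\beta/3$. For orthonormal vectors $a_1,\ldots,a_t$ define
\begin{gather*}
h_t(x)=\max_{1\le k\le t}\{\langle a_k,x\rangle-k\beta\}+\frac R{\sqrt T}+\beta,\\
\psi_t(x)=\min_{y\in E}\Big\{h_t(y)+\frac{\|y-x\|^2}{2\rho}\Big\}.
\end{gather*}
The function $\psi_t$ is the Moreau envelope of a $1$-Lipschitz convex function. Therefore it is convex, $h_t-\rho/2\le\psi_t\le h_t$, and the minimum is attained within distance $\rho$ of $x$. Also, $\|\nabla\psi_t\|\le1$ and $\nabla\psi_t$ is $1/\rho$-Lipschitz.

We may assume that exactly $N$ calls are made, at points $x_1,\ldots,x_N$, and we put $x_T=\hat x$. Once $x_t$ is known, choose a unit vector $a_t$ orthogonal to $x_1,\ldots,x_t$ and $a_1,\ldots,a_{t-1}$. Answer the call according to $c\psi_t$, where $c$ is specified below. If $k>t$ and $\|y-x_t\|\le2\rho$, then $\langle a_k-a_t,y\rangle\le2\sqrt2\rho<\beta$. So $h_T=h_t$ on this ball, and $\psi_T=\psi_t$ near $x_t$. Thus all answers agree with $c\psi_T$. Moreover,
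\[
\psi_T(x_T)\ge-T\beta+\frac R{\sqrt T}+\beta-\frac\rho2\ge\frac R{2\sqrt T},\qquad
\psi_T\Big(-\frac R{\sqrt T}\sum_{k=1}^Ta_k\Big)\le0.
\]
For (b), take $c=M_i$. For (a), take $c=L_\nu\rho^\nu/2$ and note that
\[
\|\nabla\psi_T(x)-\nabla\psi_T(y)\|\le\min\{2,\|x-y\|/\rho\}\le2(\|x-y\|/\rho)^\nu.
\]
In both cases $cR/(2\sqrt T)$ is at least the stated bound.
\qed
\end{proof}

\begin{remark}
Theorem \ref{thMain} uses the curvature of $f$ on all of $B$, whereas a bound on $v_f$ can be combined with information on the growth of $f$ near $x_*$ alone. The latter bound is also available with separate budgets. Open one session with $n_i=N_i\ge1$, fix $\rho>\Theta_0\sqrt{2/N_0}$, and let
\[
z_0=\Cut(X),\qquad z_{k+1}=\Cut(\{x:v_f(z_k,x)\ge\rho\}).
\]
Each successful step has $\|z_{k+1}-z_k\|\ge\rho$. By Lemma \ref{lemCut}(b), a failure occurs within $N_0$ calls to $f$. By parts (c) and (d), some $z_k$ satisfies $v_f(z_k,x_*)<\rho$ and $g_i(z_k)\le2M_i\Theta_0\sqrt{2/N_i}$ for all $i$.
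\end{remark}

\begin{remark}\label{remEmpty}
If $F=\emptyset$, a run $\Cut(X)$ may fail. We agree that Algorithm \ref{algMain} then stops and returns $\hat x=x^0$. The proofs of termination and of the bounds on the calls did not use $F\neq\emptyset$. So in all cases the algorithm respects its budgets and returns a point of $B$.
\end{remark}

\section{On Restarts of the Proposed Algorithm When Some of the Functionals Are Strongly Convex}

Restarts are a classical way to exploit strong convexity \cite{NY}. For problem \eqref{problem} they were used in \cite{BDGST,ST} under the assumption that the objective and the constraint are both $\mu$-strongly convex. In that case every approximate solution is close to $x_*$. Here we let $f$ be $\mu_0$-strongly convex and $g_i$ be $\mu_i$-strongly convex on $X$, and any of the numbers $\mu_0,\ldots,\mu_m\ge0$ may be zero. We use only the inequality
\begin{equation}\label{mid}
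h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-\frac\mu8\|x-y\|^2,
\end{equation}
which holds for a $\mu$-strongly convex function $h$. An approximate solution may now be far from $x_*$. We show that whenever this happens, a second run with shifted constraints already solves the problem.

Assume \eqref{lip} and \eqref{smooth}. Let $x_*$ be a solution of \eqref{problem}, and let $c_0\in X$ and $R_0>0$ satisfy $\|c_0-x_*\|\le R_0$. In this section $d$ is continuously differentiable and $1$-strongly convex on $E$, with $\min_Ed=d(0)=0$ and $d(x)\le\Omega/2$ for $\|x\|\le1$. Given accuracies $\varepsilon_0,\ldots,\varepsilon_m>0$, put
\[
R_p=2^{-p}R_0,\qquad e_{i,p}=\frac23\Big(\varepsilon_i+\frac{\mu_iR_p^2}{32}\Big)\quad(i=0,\ldots,m).
\]
Let $P$ be the least non-negative integer such that $\mu_iR_P^2\le16\varepsilon_i$ for all $i$. Then
\[
e_{i,P}\le\varepsilon_i,\qquad P=O\big(\log(2+\max_i\mu_iR_0^2/\varepsilon_i)\big).
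\]
By a \emph{$p$-run} we mean a run of Algorithm \ref{algMain} with the prox-function $d_p(x)=R_p^2\,d((x-c_p)/R_p)$, with $\Omega R_p^2/2$ in place of $\Theta_0^2$, and with the budgets \eqref{budgets} for the accuracies $e_{0,p},\ldots,e_{m,p}$.

\begin{algorithm}[ht]
\caption{Restarts with Shifted Constraints}
\label{algRestart}
\begin{algorithmic}[1]
\REQUIRE $c_0$, $R_0$, $\Omega$, $L$ and the numbers $M_i$, $\mu_i$, $\varepsilon_i$
\FOR{$p=0,\ldots,P$}
\STATE $c_{p+1}\leftarrow$ the point returned by a $p$-run for problem \eqref{problem}
\IF{$p<P$}
\STATE $v_p\leftarrow$ the point returned by a $p$-run for the objective $f$ and the constraints $g_i(x)-\varepsilon_i+e_{i,p}\le0$
\ELSE
\STATE $v_p\leftarrow c_{p+1}$
\ENDIF
\STATE call $f$ and all $g_i$ at $v_p$
\ENDFOR
\ENSURE a point $\hat v$ with the least value of $f$ among those $v_p$ for which $g_i(v_p)\le\varepsilon_i$ for all $i$
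\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thRestart}
Under the assumptions of this section, the point $\hat v$ exists and
\[
f(\hat v)-f(x_*)\le\varepsilon_0,\qquad g_i(\hat v)\le\varepsilon_i\quad(i=1,\ldots,m).
\]
The numbers of calls to $f$ and to $g_i$ are, respectively,
\begin{gather*}
O\bigg(1+P+\min\bigg\{\sqrt{\frac{\Omega LR_0^2}{\varepsilon_0}},\ \sqrt{\frac{\Omega L}{\mu_0}}\log\Big(2+\frac{\mu_0R_0^2}{\varepsilon_0}\Big)\bigg\}\bigg),\\
O\bigg(1+P+\min\bigg\{\frac{\Omega M_i^2R_0^2}{\varepsilon_i^2},\ \frac{\Omega M_i^2}{\mu_i\varepsilon_i}\bigg\}\bigg).
\end{gather*}
The constants are absolute, and an entry with a zero denominator is read as $+\infty$.
\end{theorem}
\begin{proof}
1) It suffices to find one point $v_p$ with all the required accuracies. Let $p$ be the first index in $\{0,\ldots,P-1\}$ with $\|c_{p+1}-x_*\|>R_{p+1}$, and let $p=P$ if there is none. In both cases $\|c_p-x_*\|\le R_p$. Hence $x_*$ belongs to $B_p=\{x\in X:d_p(x)\le\Omega R_p^2/2\}$. By Theorem \ref{thMain} and Corollary \ref{corSmooth},
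\[
c_{p+1}\in B_p,\qquad f(c_{p+1})\le f(x_*)+e_{0,p},\qquad g_i(c_{p+1})\le e_{i,p}.
\]
If $p=P$, then $v_P=c_{P+1}$ is the required point.

Let $p<P$ and $\bar x=(c_{p+1}+x_*)/2\in B_p$. By the definition of $e_{i,p}$,
\[
\frac{e_{i,p}}2-\frac{\mu_iR_p^2}{32}=\varepsilon_i-e_{i,p}\qquad(i=0,\ldots,m).
\]
Since $\|c_{p+1}-x_*\|>R_p/2$, inequality \eqref{mid} gives
\[
f(\bar x)\le f(x_*)+\varepsilon_0-e_{0,p},\qquad g_i(\bar x)\le\varepsilon_i-e_{i,p}.
\]
So $\bar x$ is feasible for the shifted problem. Applying Corollary \ref{corSmooth} to that problem, we get
\[
f(v_p)\le f(\bar x)+e_{0,p}\le f(x_*)+\varepsilon_0,\qquad g_i(v_p)\le\varepsilon_i.
\]

2) By Remark \ref{remEmpty}, every run respects its budgets, whether or not its problem is feasible. The numbers of calls to $f$ and to $g_i$ are therefore
\begin{equation}\label{sums}
O\Big(1+P+\sqrt{\Omega L}\sum_{p=0}^P\frac{R_p}{\sqrt{e_{0,p}}}\Big),\qquad
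O\Big(1+P+\Omega M_i^2\sum_{p=0}^P\frac{R_p^2}{e_{i,p}^2}\Big).
\end{equation}
The inequality $e_{i,p}\ge\frac23\varepsilon_i$ gives the first entry of each minimum.

If $\mu_i>0$, put $\rho_i=\sqrt{32\varepsilon_i/\mu_i}$, so that $e_{i,p}=\frac23\varepsilon_i(1+R_p^2/\rho_i^2)$. We sum separately over $R_p\le\rho_i$ and $R_p>\rho_i$. For a constraint this yields two geometric series:
\[
\sum_p\frac{R_p^2}{e_{i,p}^2}\le\frac9{4\varepsilon_i^2}\sum_p\min\Big\{R_p^2,\frac{\rho_i^4}{R_p^2}\Big\}\le\frac{6\rho_i^2}{\varepsilon_i^2}=\frac{192}{\mu_i\varepsilon_i}.
\]
For the objective,
\[
\sum_p\frac{R_p}{\sqrt{e_{0,p}}}\le\sqrt{\frac3{2\varepsilon_0}}\sum_p\min\{R_p,\rho_0\}\le\sqrt{\frac{48}{\mu_0}}\Big(3+\max\Big\{0,\log_2\frac{R_0}{\rho_0}\Big\}\Big).
\]
Substitution in \eqref{sums} gives the second entries.
\qed
\end{proof}

\begin{remark}
In the setting of \cite[Theorem 3]{ST} we have $m=1$, $\mu_0=\mu_1=\mu>0$ and $\varepsilon_0=\varepsilon_1=\varepsilon$. The bounds of \cite{BDGST,ST} on the calls to the objective are polynomial in $1/\varepsilon$. Theorem \ref{thRestart} makes this number logarithmic, while the constraint is called $O(\Omega M_1^2/(\mu\varepsilon))$ times up to an additive logarithm. The logarithmic bound for the objective persists when the constraint is merely convex. Likewise, the bound for the constraint persists when the objective is merely convex.
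\end{remark}

\begin{thebibliography}{99}

\bibitem{BDGST}
Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization. Springer (2018). arXiv:1710.06612

\bibitem{BN}
Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. 102, 407--456 (2005)

\bibitem{DLL}
Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319

\bibitem{DGN}
Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75 (2014)

\bibitem{GL}
Grimmer, B., Li, D.: Some primal-dual theory for subgradient methods for strongly convex optimization. Preprint, Optimization Online (2024)

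\bibitem{GN}
Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1--14 (2015)

\bibitem{LanLevel}
Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 1--45 (2015)

\bibitem{LanSliding}
Lan, G.: Gradient sliding for composite optimization. Math. Program. 159, 201--235 (2016)

\bibitem{LNN}
Lemar\'echal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. 69, 111--147 (1995)

\bibitem{LZ}
Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251

\bibitem{NY}
Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

\bibitem{NesUniversal}
Nesterov, Yu.: Universal gradient methods for convex optimization problems. Math. Program. 152, 381--404 (2015)

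\bibitem{NesPrimal}
Nesterov, Yu.: Primal subgradient methods with predefined step sizes. J. Optim. Theory Appl. (2024). arXiv:2311.13838

\bibitem{NesCurv}
Nesterov, Yu.: Universal complexity bounds for universal gradient methods in nonlinear optimization. arXiv:2509.20902

\bibitem{Polyak}
Polyak, B.: A general method of solving extremum problems. Soviet Math. Dokl. 8, 593--597 (1967)

\bibitem{ST}
Stonyakin, F.S., Titov, A.A.: One mirror descent algorithm for convex constrained optimization problems with non-standard growth properties. arXiv preprint (March 2018)

\bibitem{WOZL}
Wu, Y., Ouyang, Y., Zhang, Z., Luo, Q.: Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492

\bibitem{ZL}
Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807

\bibitem{ZG}
Zoll, A., Grimmer, B.: A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566

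\end{thebibliography}

\end{document}
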